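\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{\Large The $q$ Logarithmic Sobolev Inequality for Unbounded Spins on the One Dimensional Lattice at Arbitrary Coupling: a Necessary and Sufficient Condition.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the nearest neighbour interactions on $\Z$, with spins in $\R^m$, that admit a tempered Gibbs measure satisfying the $q$ Logarithmic Sobolev Inequality, $1<q\le2$. The only standing assumption is that the interaction is bounded and Lipschitz on bounded sets, uniformly along the Lattice. The inequality holds if and only if the finite volume Hamiltonians satisfy a defective Log-Sobolev Inequality and an exponential moment bound, where the defect and the logarithm of the moment may grow in proportion to the volume. For $C^2$ bond energies that grow at least linearly and have a Hessian of lower order, this reduces to a pointwise Polyak-\L{}ojasiewicz inequality, which does not depend on the temperature. In particular, let the phase $\phi$ and the potential $V$ be non constant polynomials of even degree with positive leading coefficients. Then, for all bounded non negative couplings and every degree of $V$, the inequality holds exactly when $\deg\phi\ge q/(q-1)$.
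\end{abstract}

\section{Introduction}

This paper concerns the $q$ Logarithmic Sobolev Inequality (LSq) for chains of unbounded spins. The model case is the formal Hamiltonian
\begin{equation}\label{model}
\sum_{i\in\Z}\phi(x_i)+\sum_{i\in\Z}J_iV(x_i-x_{i+1})
\end{equation}
where $V$ is not convex and its second derivative is unbounded. Since one does not expect a phase transition in one dimension, the size of the couplings should play no role. We show that this is so for a large class of interactions, as a consequence of a general necessary and sufficient condition for LSq.

For interactions with bounded mixed second derivatives, the Log-Sobolev Inequality at weak coupling is studied in [Y], [B-H] and [O-R]. On $\Z$, Zegarlinski [Z] obtained it for quadratic interactions of finite range without a high temperature assumption, and [M-N] extends this to long range. Uniformly convex Hamiltonians are covered by [B-E] and [B-L]. For the general theory of LSq we refer to [B-Z].

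Our starting point is the work of Papageorgiou [P] on interactions with $\Vert\nabla_i\nabla_jV\Vert_\infty=\infty$. There LSq is derived on $\Z$ from four hypotheses: (H0) the single-site measures satisfy LSq uniformly in the boundary conditions, (H1) the five-site marginals of the Gibbs measure satisfy LSq, (H2) $V$ and $|\nabla V|^q$ have exponential moments under these marginals, and (H3) the couplings are small. The examples proposed in [P] are $\phi=|x|^t$, $V=|x|^r$ with $t\ge q/(q-1)$ and $\max\{r,(r-1)q\}<t$. The papers [I-P] and [K-P] treat $\Z^d$ for $q=2$, again with small couplings and a phase that dominates $|\nabla V|^2$. Related Spectral Gap Inequalities are in [B-Q-Z-Z].

We prove that conditions on the marginals alone decide the matter. They have to be imposed on all intervals, but they may contain an error proportional to the length of the interval, and they can be expressed through the Hamiltonian (Theorem \ref{main}). Nothing like (H0) or (H3) is needed, and the growth of the interaction is not restricted. It is classical that a defect can be removed for a fixed measure with a spectral gap ([Rot]; see also [Mi]), but the resulting constant grows with the defect. Here a defect of the order of the volume is removed with a constant independent of the volume.

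Since so large an error is allowed, the criterion is easy to use. Under a mild condition on the Hessian it becomes a pointwise inequality between the Hamiltonian and its gradient (Theorem \ref{PL}). Such Polyak-\L{}ojasiewicz inequalities were connected to the Log-Sobolev Inequality in [C-S] for the zero temperature limit in fixed dimension, and in [Mo] for mean field systems. We then settle the polynomial case of \eqref{model} (Theorem \ref{poly}). We also obtain an infinite volume counterpart of the perturbation theorem of [A-S], for perturbations of lower order growth and arbitrary strength (Theorem \ref{pert}).

We work in the following setting.

\textit{The Configuration space.} We fix $m\ge1$, $q\in(1,2]$ and $p=q/(q-1)$. Configurations are $x=(x_i)\in(\R^m)^\Z$, and $B_R$ is the closed centred ball of radius $R$ in $\R^m$. An interval is a set $I=[i,j]\subset\Z$ with $i<j$. We call $x_i$ and $x_j$ its end spins. A function is local if it depends on finitely many spins.

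\textit{The Interaction.} We are given bond energies $W_i:\R^m\times\R^m\to\R$, $i\in\Z$. Throughout the paper we assume
\begin{quote}
\textbf{(A)}: for every $R$, the $W_i$ are bounded and Lipschitz on $B_R\times B_R$, uniformly in $i$.
\end{quote}
For \eqref{model} one takes $W_i(x,y)=\frac12\phi(x)+\frac12\phi(y)+J_iV(x-y)$. Finite range interactions are included by grouping sites. For $I=[i,j]$ and $R\ge1$ we set
$$H_I=\sum_{k=i}^{j-1}W_k(x_k,x_{k+1}),\qquad \lambda_I^R(dx_I)=\one\{x_i,x_j\in B_R\}\,e^{-H_I}dx_I .$$
The measure $\lambda_I^R$ is not normalised.

\textit{The Infinite Volume Gibbs Measure.} A probability measure $\nu$ is Gibbs if it satisfies the DLR equations: for every $I=[i,j]$, the conditional law of $x_I$ given the other spins is almost surely proportional to $\exp(-H_{[i-1,j+1]})dx_I$. It is \emph{tempered} if $\sup_i\nu|x_i|<\infty$.

\textit{The $q$ Log-Sobolev Inequality.} We write $|\nabla_If|^q=\sum_{i\in I}|\nabla_if|^q$, omitting $I$ when the sum is over all the variables, and $\Ent_\mu F=\mu(F\log F)-\mu F\log\mu F$. The measure $\nu$ satisfies LSq if, for some $\mathfrak C<\infty$ and all bounded Lipschitz local $f$,
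$$\Ent_\nu|f|^q\le\mathfrak C\,\nu|\nabla f|^q .$$

\begin{rem}\label{facts}
We use the subadditivity of the entropy for product measures, and the entropic inequality
\begin{equation}\label{entineq}
\mu(FG)\le\Ent_\mu F+\mu F\,\log\mu e^G,\qquad F\ge0 .
\end{equation}
By the Herbst argument [B-Z], LSq implies $\nu(F\ge\nu F+s)\le e^{-cs^p}$ for all $s>0$ and all local Lipschitz $F$ with $|\nabla F|^q\le1$, where $c>0$ depends only on $\mathfrak C$ and $q$. We also need a version of the lemma of Rothaus: for every real number $c$,
\begin{equation}\label{rothaus}
\Ent_\mu|f|^q\le C\left(\Ent_\mu|f-c|^q+\mu|f-c|^q\right).
\end{equation}
To check it, put $\Psi(y,z)=y\log(y/z)-y+z$ and $g=f-c$, and normalise $\mu|g|^q=1$. We have $\Ent_\mu|f|^q\le\mu\Psi(|f|^q,z)$ for all $z>0$. Take $z=\max\{1,|c|^q\}$. Since $\Psi(|1+s|^q,1)\le C|s|^q(1+\log_+|s|)$ for $q\le2$, we get $\Psi(|f|^q,z)\le C(1+|g|^q+|g|^q\log_+|g|)$, and \eqref{rothaus} follows.
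\end{rem}

\section{The Main Result}

\noindent\textbf{Hypotheses.} In the next two conditions $I$ is any interval and $R\ge1$ is arbitrary. The positive constants $C_0,D,\epsilon$ depend on neither, while $M_R$ may depend on $R$.

\medskip
\noindent\textbf{(D1)}: If $h(x_I)$ is Lipschitz, has compact support, vanishes unless both end spins are in $B_R$, and $\lambda_I^R|h|^q=1$, then
$$\lambda_I^R\left(|h|^q\log|h|^q\right)\le C_0\,\lambda_I^R|\nabla h|^q+D|I|+M_R .$$

\noindent\textbf{(D2)}: $\displaystyle\ \lambda_I^R\exp\Big(\epsilon\sum_{i\in I}|x_i|\Big)\le M_R\,e^{D|I|}$.

\begin{theorem}\label{main}
Under (A), the following are equivalent.

(a) There is a tempered Gibbs measure that satisfies LSq.

(b) There are a tempered Gibbs measure $\nu$ and constants $C_0,D,\epsilon>0$ such that, for every interval $I$ and every bounded Lipschitz function $f$ of $x_I$,
$$\Ent_\nu|f|^q\le C_0\,\nu|\nabla f|^q+D|I|\,\nu|f|^q,\qquad \nu\exp\Big(\epsilon\sum_{i\in I}|x_i|\Big)\le e^{D|I|}.$$

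(c) Hypotheses (D1) and (D2) hold.

\noindent When they hold, the tempered Gibbs measure is unique.
\end{theorem}

In that case we say that \emph{the interaction satisfies LSq}. The next three theorems are deduced in Section 6.

\begin{theorem}\label{PL}
Assume (A) and that the $W_i$ are $C^2$. Suppose that for some $c>0$ and every $\delta>0$, uniformly in $i$ and $z\in\R^{2m}$,
\begin{equation}\label{tame}
W_i(z)\ge c|z|-1/c,\qquad \Vert\nabla^2W_i(z)\Vert\le\delta\,W_i(z)+C_\delta .
\end{equation}
Then the interaction satisfies LSq if and only if there are constants $C_0$, $D$ and $M_R$ such that
\begin{equation}\label{PLineq}
H_I(x)\le C_0|\nabla H_I(x)|^q+D|I|+M_R
\end{equation}
for all intervals $I$, all $R\ge1$ and all $x$ with end spins in $B_R$. In particular $(\beta W_i)$ satisfies LSq either for every $\beta>0$ or for none.
\end{theorem}

\begin{theorem}\label{poly}
Let each of $\phi$ and $V$ be either a positive multiple of $|x|^s$ with real degree $s\ge2$ or, if $m=1$, a non constant polynomial of even degree with positive leading coefficient. Let $(J_i)$ be any bounded non negative sequence. Then \eqref{model} satisfies LSq if and only if $\deg\phi\ge p$.
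\end{theorem}

\begin{theorem}\label{pert}
Let $(W_i)$ satisfy (A) and LSq. Let $U_i$ be locally Lipschitz functions on $\R^{2m}$ with $U_i(0)=0$, such that $|\nabla U_i(z)|\le\delta|z|^{p-1}+C_\delta$ for every $\delta>0$, uniformly in $i$ and $z$. Then $(W_i+U_i)$ satisfies LSq.
\end{theorem}

The sweeping out method of [Z] and [P] differentiates conditional expectations, and this produces the gradient of the interaction at large spins. We avoid it by cutting the chain at random places where the spins are bounded. We now describe these cuts.

Given $R$, put
$$K=B_{2R},\qquad\psi(y)=\min\{1,(2-|y|/R)_+\},\qquad\tau=\psi^q .$$
\emph{Block} $k$ consists of the sites $3k-1,3k,3k+1$. Let
$$t_k=\tau(x_{3k-1})\tau(x_{3k})\tau(x_{3k+1}),$$
and call the block \emph{calm} if $t_k=1$, that is, if its three spins lie in $B_R$. Let $\theta\in(0,\frac12]$ and $\alpha\in[0,1-\theta]$. For integers $a<b$ we always write $\ell=b-a$, and we define
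$$I_{ab}=[3a+1,3b-1],\qquad S_{ab}=\sum_{i\in I_{ab}}|x_i|,\qquad\sigma^\alpha_{ab}=\prod_{a<k<b}(1-\alpha t_k).$$
For boundary values $x_{3a},x_{3b}\in K$ consider the probability measure
$$\mu^\alpha_{ab}(dx_{I_{ab}})=\frac{1}{Z_{ab}}\,\tau(x_{3a+1})\,\sigma_{ab}^\alpha\,\tau(x_{3b-1})\,e^{-H_{[3a,3b]}}\,dx_{I_{ab}} .$$
The normalisation $Z_{ab}=Z^\alpha_{ab}(x_{3a},x_{3b})$ is finite under (D2). Finally let
$$\sigma_{ab}=\sigma_{ab}^{1-\theta},\qquad\chi_{ab}=t_a\sigma_{ab}t_b,\qquad\Ent_{ab}=\Ent_{\mu_{ab}^{1-\theta}} .$$
If, given $x$, each block $k$ is independently declared a cut with probability $(1-\theta)t_k$, then $(1-\theta)^2\chi_{ab}$ is the probability that $a$ and $b$ are consecutive cuts. Hence, for every site $i$,
\begin{equation}\label{partition}
\sum_{a<b:\ i\in I_{ab}}\chi_{ab}\le4 .
\end{equation}

\begin{rem}\label{constants}
The letter $C$ stands for constants that do not depend on $\theta$ or $R$, and $M$ for constants that may. Neither depends on the intervals, the boundary values, $\alpha$ or the test functions. In the three propositions below, $\theta$ is first fixed sufficiently small, and then $R\ge1/\theta$ is any sufficiently large number.
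\end{rem}

\begin{proposition}\label{exist}
Under (D2) there is exactly one tempered Gibbs measure $\nu$. For bounded local $F$ we have $\mu^0_{ab}F\to\nu F$ as $a\to-\infty$ and $b\to\infty$, uniformly in the boundary values in $K$.
\end{proposition}

\begin{proposition}\label{factor}
Under (D2), for every bounded local $F\ge0$,
$$\Ent_\nu F\le M\sum_{a<b}\nu\left(\chi_{ab}\Ent_{ab}F\right).$$
\end{proposition}

\begin{proposition}\label{local}
Under (D1) and (D2), for every bounded Lipschitz local $f$,
$$\sum_{a<b}\nu\left(\chi_{ab}\Ent_{ab}|f|^q\right)\le M\,\nu|\nabla f|^q .$$
\end{proposition}

They are proved in Sections 3, 4 and 5 respectively.

\begin{proof}[Proof of Theorem \ref{main}]
The propositions show that (c) implies (a) and uniqueness.

Assume (a). The first inequality of (b) is then trivial. The function $F=(\sum_{i\in I}|x_i|^p)^{1/p}$ has $|\nabla F|^q\le1$. The Herbst bound for a single site gives $\sup_i\nu|x_i|^p<\infty$, so $\nu F\le C|I|^{1/p}$. The Herbst bound for $F$ now gives, for some $\epsilon>0$,
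\begin{equation}\label{pmoment}
\nu\exp\Big(\epsilon\sum_{i\in I}|x_i|^p\Big)\le e^{C|I|}.
\end{equation}
This proves (b).

Assume (b). Fix $R_0\ge1$ with $\nu(|x_k|>R_0)\le\frac1{10}$ for all $k$. It suffices to consider $R\ge R_0$. Let $I=[i,j]$, let $z_I^R$ be the mass of $\lambda_I^R$, and put $\omega=\tau(x_{i-1})\tau(x_{j+1})$. By the DLR equations, the image of $\omega\nu$ under $x\mapsto x_I$ has a density $\Gamma(x_i,x_j)e^{-H_I}$, where $\Gamma$ is a mixture of the functions $\exp(-W_{i-1}(y,x_i)-W_j(x_j,y'))$ with $y,y'\in K$. By (A), $\log\Gamma$ is $M$-Lipschitz on $B_R\times B_R$. The event that both end spins are in $B_R$ has $\omega\nu$-measure between $\frac12$ and $1$. Therefore
\begin{equation}\label{Gamma}
M^{-1}\le z_I^R\,\Gamma\le M\quad\text{on }B_R\times B_R .
\end{equation}
The same holds if $\omega$ is replaced by $\tilde\omega=\one\{x_{i-1},x_{j+1}\in K\}$.

The event $\{x_i,x_{j-1},x_j\in B_{R_0}\}$ also has $\omega\nu$-measure at least $\frac12$. By \eqref{Gamma}, its $\lambda_I^R$-measure is at least $z_I^R/M$. This gives $z_I^R\le Mz_I^{R_0}$. For $R=R_0$ and $j\ge i+2$ it gives, after integrating over $x_j$, that $z^{R_0}_{[i,j]}\le Cz^{R_0}_{[i,j-1]}$. For a lower bound we restrict all the spins to $B_1$. Altogether $e^{-C|I|}\le z_I^R\le Me^{C|I|}$. Hence
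\begin{equation}\label{transfer}
\lambda_I^RG\le Me^{C|I|}\,\nu G\quad\text{for all }G=G(x_I)\ge0,
\end{equation}
and (D2) follows.

For $h$ as in (D1), apply (b) to $f=h\,\Gamma^{-1/q}\omega^{1/q}$, which has $\nu|f|^q=1$. Both $|\omega\log\omega|$ and $|\nabla\omega^{1/q}|^q$ are at most $2\tilde\omega$, and $\nu(\tilde\omega|h|^q/\Gamma)\le M$. Also $\log\Gamma\le C|I|+M$. We obtain
$$\Ent_\nu|f|^q\ge\lambda_I^R(|h|^q\log|h|^q)-C|I|-M,\qquad\nu|\nabla f|^q\le2\lambda_I^R|\nabla h|^q+M,$$
which proves (D1).
\end{proof}

\section{Proof of Proposition \ref{exist}}

We assume (D2) and start with three lemmata, which are also used in the following sections. For $x_{3a},x_{3b}\in K$, let $\pi_{ab}$ be the probability measure in the variables $x_{I_{ab}}$ proportional to $\one_{ab}\,e^{-H_{[3a,3b]}}$, where
$$\one_{ab}=\one\{x_{3a},x_{3a+1},x_{3b-1},x_{3b}\in K\}.$$
Let $A_{ab}F$ be the uniform average of $F$ over $x_{I_{ab}}\in B_1^{I_{ab}}$. It is a function of the remaining spins. Every Gibbs measure $\nu$ satisfies
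\begin{equation}\label{DLR}
\nu(\one_{ab}F)=\nu(\one_{ab}\,\pi_{ab}F),\qquad\nu(t_at_bF)=\nu(t_at_b\,\mu^0_{ab}F).
\end{equation}

\begin{lemma}\label{pi}
We have $\pi_{ab}e^{\epsilon S_{ab}}\le Me^{C\ell}$, and $A_{ab}F\le Me^{C\ell}\pi_{ab}F$ for $F\ge0$. If (D1) also holds, then for bounded Lipschitz $h(x_{I_{ab}})$ that vanish unless both end spins are in $K$,
\begin{equation}\label{piLS}
\Ent_{\pi_{ab}}|h|^q\le C\pi_{ab}|\nabla h|^q+(C\ell+M)\,\pi_{ab}|h|^q .
\end{equation}
\end{lemma}

\begin{proof}
The mass of $\lambda=\lambda^{2R}_{I_{ab}}$ lies between $e^{-C\ell}$ and $Me^{C\ell}$. So $\pi_{ab}=\Gamma\lambda$, where $\log\Gamma$ is an $M$-Lipschitz function of the two end spins and $|\log\Gamma|\le C\ell+M$. The first bound follows from (D2), and the second from $|H_{I_{ab}}|\le C\ell$ on $B_1^{I_{ab}}$. For \eqref{piLS} apply (D1) to a multiple of $h\Gamma^{1/q}$. The requirement of compact support is removed by truncation, since $\lambda$ is finite.
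\end{proof}

When working under $\mu^\alpha_{ab}$ we put
$$\zeta_k=\frac{t_k}{1-\alpha t_k}\in[0,1/\theta]\quad(a<k<b),\qquad\zeta_a=\zeta_b=1 .$$
Multiplication by $\zeta_k$ replaces the factor $1-\alpha t_k$ in the density by $t_k$, which is a product over the three sites. Consequently, for $a\le k<l\le b$,
\begin{equation}\label{cut}
\mu^\alpha_{ab}(\zeta_k\zeta_lF)=\mu^\alpha_{ab}(\zeta_k\zeta_l\,\mu^\alpha_{kl}F).
\end{equation}

\begin{lemma}\label{moment}
For $a\le k<l\le b$,
\begin{equation}\label{tail}
\mu_{ab}^\alpha e^{\epsilon S_{kl}/2}\le M(e^C/\theta)^{l-k},\qquad\mu^\alpha_{ab}\big(S_{kl}\ge R(l-k)/8\big)\le Me^{-(l-k)} .
\end{equation}
\end{lemma}

\begin{proof}
The measure $\mu^\alpha_{ab}$ is obtained from $\pi_{ab}$ by a weight that is at most $1$, and at least $\theta^\ell$ on $B_1^{I_{ab}}$. Lemma \ref{pi} thus gives $\mu^\alpha_{ab}e^{\epsilon S_{ab}}\le M(e^C/\theta)^\ell$.

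Let $k'\le k$ be the largest index that is calm or equal to $a$. Let $l'\ge l$ be the smallest index that is calm or equal to $b$. Put $n=k-k'+l'-l$. The interval $I_{k'l'}$ contains $n$ blocks that are not calm, so $S_{k'l'}\ge Rn$, and hence $S_{kl}/2\le S_{k'l'}-Rn/2$. Moreover $\zeta_{k'}\zeta_{l'}\ge1$. We sum over the possible values of $k',l'$ and use \eqref{cut}:
$$\mu^\alpha_{ab}e^{\epsilon S_{kl}/2}\le M\sum_{n\ge0}(n+1)e^{-\epsilon Rn/2}(e^C/\theta)^{l-k+n}.$$
For large $R$ this is the first bound. The second follows by Markov's inequality.
\end{proof}

The next proof combines the splitting technique of [N] with an exchange of two copies, in the spirit of [vdB].

\begin{lemma}\label{swap}
(a) Let $a<k<l<b$ with $l-k\ge M$, and $\mu=\mu^\alpha_{ab}$. Let $X$ be $\zeta_k$ times a bounded function of $(x_i)_{i\le3k}$, and let $Y$ be $\zeta_l$ times a bounded function of $(x_i)_{i\ge3l}$. Then
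$$|\mu(XY)-\mu X\,\mu Y|\le Me^{-(l-k)/M}\mu|X|\,\mu|Y| .$$
(b) If $F$ depends only on the spins in $I_{-n,n}$, $N>n$, $a,a'\le-N$ and $b,b'\ge N$, then for any boundary values in $K$,
$$|\mu^0_{ab}F-\mu^0_{a'b'}F|\le Me^{-(N-n)/M}\Vert F\Vert_\infty .$$
\end{lemma}

\begin{proof}
Take independent samples $x,x'$ from $\mu^\alpha_{ab}$ and $\mu^\alpha_{a'b'}$, and a window $(k,l)$ with $a,a'\le k<l\le b,b'$. For each bond $(i,i+1)=(3j+1,3j+2)$ with $k<j<l-1$, write
$$e^{-W_i(x_i,x_{i+1})-W_i(x_i',x'_{i+1})}=\kappa_0\one\{x_i,x_{i+1},x_i',x'_{i+1}\in K\}+\text{remainder},$$
where $\kappa_0=\exp(-2\sup_i\sup_{K\times K}|W_i|)$. The remainder is non negative. Expand the product of the two densities accordingly, and call a bond \emph{marked} when the first term is chosen. Given $x,x'$, the marks are independent, and a bond whose four spins are in $K$ is marked with probability at least $1/M$.

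By \eqref{tail}, outside an event of probability $Me^{-(l-k)}$, each sample has at most $(l-k)/8$ blocks in the window that are not calm. At least $(l-k)/2-2$ bonds can then be marked. So
\begin{equation}\label{mark}
\mathbb P(\text{no mark in the window})\le Me^{-(l-k)/M}.
\end{equation}
The factor of a marked bond is unchanged if the two samples are exchanged on one side of it. Exchange them, together with their boundary values, to the right of the first mark. This is a weight preserving bijection, so
$$Z_{ab}Z_{a'b'}\,\mathbb P(\text{some mark})=Z_{ab'}Z_{a'b}\,\mathbb P'(\text{some mark}),$$
where $\mathbb P'$ refers to the pair $\mu^\alpha_{ab'},\mu^\alpha_{a'b}$. By \eqref{mark}, for $l-k\ge M$,
\begin{equation}\label{cross}
\left|\frac{Z_{ab}Z_{a'b'}}{Z_{ab'}Z_{a'b}}-1\right|\le Me^{-(l-k)/M}.
\end{equation}

In (a), integrate out the spins to the left of $3k$ and to the right of $3l$. This gives signed measures $\xi_X,\xi_Y$ on $K$ such that
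$$\mu X=\int\frac{Z_{kb}(y,x_{3b})}{Z_{ab}}\xi_X(dy),\qquad\mu Y=\int\frac{Z_{al}(x_{3a},y')}{Z_{ab}}\xi_Y(dy'),$$
$$\mu(XY)=\iint\frac{Z_{kl}(y,y')}{Z_{ab}}\xi_X(dy)\xi_Y(dy').$$
Since $|\xi_X|\le\xi_{|X|}$ and $|\xi_Y|\le\xi_{|Y|}$, (a) follows from \eqref{cross} with $(a',b')=(k,l)$.

For (b), use marks in both windows $(-N,-n)$ and $(n,N)$. If each window contains a mark, exchange the samples between the first mark of one window and the first mark of the other. This preserves the weight and changes the sign of $F(x)-F(x')$. The complementary event is controlled by \eqref{mark}.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{exist}.}}
By Lemma \ref{swap}(b), the finite dimensional marginals of $\mu^0_{ab}$ converge in total variation, uniformly in the boundary values. The limits define a measure $\nu^R$. The DLR equations pass to the limit, and so does \eqref{tail}. Hence $\nu^R$ is a tempered Gibbs measure. If $\nu'$ is any tempered Gibbs measure and $F$ is bounded and local, then \eqref{DLR} gives
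$$|\nu'F-\nu^RF|\le2\Vert F\Vert_\infty\sup_{a<b}\nu'(1-t_at_b)\le\frac{12}{R}\Vert F\Vert_\infty\sup_i\nu'|x_i| .$$
As $R$ can be arbitrarily large, any two tempered Gibbs measures coincide. \qed

\begin{rem}\label{calm}
Since \eqref{tail} holds for $\nu$, there are $\nu$-almost surely infinitely many calm blocks in both directions. Moreover, every sufficiently long stretch of blocks contains one that is calm with probability at least $3/4$.
\end{rem}

\section{Proof of Proposition \ref{factor}}

We reveal the cuts gradually, and show that the entropy lost in doing so is at most a fixed fraction, smaller than one, of the total. This is a localisation scheme in the sense of [C-E], and Lemma \ref{indep} plays the role of the entropic independence of [A-J-K-P-V].

\begin{lemma}\label{laplace}
There is $\kappa\ge1/M$ such that, for $\mu=\mu^\alpha_{ab}$ and all bounded functions $g_k=g_k(x_{3k})\ge-1$,
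$$\log\mu\exp\Big(\kappa\sum_{a<k<b}\zeta_kg_k\Big)\le\kappa\sum_{a<k<b}\mu\big(\zeta_k(e^{g_k}-1)\big).$$
\end{lemma}

\begin{proof}
Choose an integer $L$ such that Lemma \ref{swap}(a) applies with a factor at most $4^{-n}$ whenever $l-k=nL$, $n\ge1$. Put $\beta=1/10$ and $\kappa=\beta\theta/L$. By H\"older's inequality it is enough to prove the claim with $\beta\theta$ in place of $\kappa$, for sums restricted to one residue class modulo $L$.

Number the blocks of the class as $j=1,\dots,n$ from left to right, and set
$$X_j=\theta\zeta_j(e^{\beta g_j}-1),\qquad P_j=\prod_{i<j}(1+X_i),\qquad z_j=\mu P_j,\qquad N_j=\mu|X_j| .$$
Since $\theta\zeta_j\in[0,1]$, convexity gives $e^{\beta\theta\zeta_jg_j}\le1+X_j$. So we have to bound $\log z_{n+1}$. As $X_j\ge-\frac12$, we have $z_i\le2^{j-i}z_j$ for $i\le j$, and $\mu(P_i|X_i|)\le z_{i+1}$.

From $P_j=1+\sum_{i<j}P_iX_i$ and Lemma \ref{swap}(a) we get, for $Y=X_j$ and for $Y=|X_j|$,
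$$|\mu(P_jY)-z_j\,\mu Y|\le N_j\sum_{i<j}4^{i-j}\mu(P_i|X_i|).$$
The choice $Y=|X_j|$ gives $\mu(P_j|X_j|)\le2z_jN_j$. With this bound, the choice $Y=X_j$ gives
$$\frac{z_{j+1}}{z_j}\le1+\mu X_j+2\sum_{i<j}2^{i-j}N_iN_j .$$
Therefore $\log z_{n+1}\le\sum_j(\mu X_j+2N_j^2)$.

Let $\gamma(g)=e^g-1-g$. For $g\ge-1$,
$$e^{\beta g}-1\le\beta g+2\beta^2\gamma(g),\qquad(e^{\beta g}-1)^2\le4\beta^2\gamma(g).$$
For $g\ge0$ these follow from the power series and from $(e^{g/2}-1)^2\le\gamma(g)$. For $-1\le g\le0$ they follow from $g^2/e\le\gamma(g)\le g^2/2$. Using the Cauchy-Schwarz inequality for $N_j$, we conclude that
$$\mu X_j+2N_j^2\le\theta\,\mu\Big(\zeta_j\big(\beta g_j+10\beta^2\gamma(g_j)\big)\Big)=\beta\theta\,\mu\big(\zeta_j(e^{g_j}-1)\big).\qedhere$$
\end{proof}

\begin{lemma}\label{indep}
Let $\mu$ be a finite product of measures $\mu^\alpha_{ab}$ on disjoint intervals, and let $k$ range over their interior blocks. Let $F>0$ be bounded. Denote by $\varrho_k$ and $F_k\varrho_k$ the images of $\zeta_k\mu$ and $\zeta_kF\mu$ under $x\mapsto x_{3k}$. Then
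$$\sum_k\int\Psi(F_k,\mu F)\,d\varrho_k\le\frac4\kappa\Ent_\mu F .$$
\end{lemma}

\begin{proof}
We may assume $\mu F=1$. Lemma \ref{laplace} extends to products. Together with \eqref{entineq}, it gives
$$\kappa\sum_k\int(F_kg_k-e^{g_k}+1)\,d\varrho_k\le\Ent_\mu F .$$
Take $g_k=\max\{\log F_k,-1\}$. Where $F_k\ge1/e$ the integrand equals $\Psi(F_k,1)$. Elsewhere it is at least $1-2/e\ge\frac14\Psi(F_k,1)$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{factor}.}}
Fix $a_0<b_0$ such that $F$ depends only on the spins in $I_{a_0b_0}$, and fix boundary values in $K$. Sample $x$ from $\mu^0_{a_0b_0}$, and let $\eta_k$ be independent uniform variables on $[0,1]$. A block $a_0<k<b_0$ is a cut at level $\alpha$ if $\eta_k<\alpha t_k$. The blocks $a_0,b_0$ are always cuts. Let $\mathcal Y_\alpha$ consist of the set of cuts at level $\alpha$ and of their central spins $x_{3k}$.

By Bayes' formula, the law of $x$ given $\mathcal Y_\alpha$ is the product of the measures $\mu^\alpha_{ab}$ over consecutive cuts $a,b$. It does not change if we also condition on $\mathcal Y_{\alpha'}$ for some $\alpha'<\alpha$. Let $\Phi(\alpha)$ be the expected entropy of $F$ under this law. Then
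\begin{equation}\label{loss}
\Phi(\alpha)-\Phi(\alpha+\delta)=\mathbb E\,\Psi\big(\mathbb E(F|\mathcal Y_{\alpha+\delta}),\mathbb E(F|\mathcal Y_\alpha)\big).
\end{equation}

Suppose first that $\inf F>0$. Condition on $\mathcal Y_\alpha$ and call the conditional law $\mu$. Given $x$, each block $k$ which is not yet a cut becomes one at level $\alpha+\delta$ with probability $\delta\zeta_k$, independently of the others. There are three cases.
\begin{itemize}
\item There is no new cut. The conditional mean of $F$ changes by $O(\delta)$, and the contribution to \eqref{loss} is $O(\delta^2)$.
\item There are at least two new cuts. This has probability $O(\delta^2)$.
\item Block $k$ is the only new cut. On this event $x_{3k}$ has distribution $\delta(1+O(\delta))\varrho_k$, and the new conditional mean is $F_k(x_{3k})+O(\delta)$.
\end{itemize}
The errors depend only on $\theta$, $b_0-a_0$, $\inf F$ and $\sup F$. Lemma \ref{indep} now gives
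$$\Phi(\alpha+\delta)\ge(1-4\delta/\kappa)\Phi(\alpha)-O(\delta^2).$$
Iterating and letting $\delta\to0$, we obtain $\Phi(0)\le e^{4/\kappa}\Phi(1-\theta)$. This extends to $F\ge0$ by adding to $F$ a constant that tends to $0$.

Let $p_{ab}(x)$ be the probability, given $x$, that $a,b$ are consecutive cuts at level $1-\theta$. By the subadditivity of the entropy,
$$\Ent_{\mu^0_{a_0b_0}}F=\Phi(0)\le e^{4/\kappa}\sum_{a_0\le a<b\le b_0}\mu^0_{a_0b_0}\left(p_{ab}\Ent_{ab}F\right).$$
Note that $t_{a_0}t_{b_0}p_{ab}\le\chi_{ab}$. We multiply by $t_{a_0}t_{b_0}$, integrate with respect to $\nu$ and use \eqref{DLR}:
$$\nu\Big(t_{a_0}t_{b_0}\Ent_{\mu^0_{a_0b_0}}F\Big)\le e^{4/\kappa}\sum_{a<b}\nu(\chi_{ab}\Ent_{ab}F).$$
By Remark \ref{calm} we can let $a_0\to-\infty$ and $b_0\to\infty$ while keeping $\nu(t_{a_0}t_{b_0})\ge\frac12$. By Proposition \ref{exist}, the entropy on the left converges uniformly to $\Ent_\nu F$. \qed

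\section{Proof of Proposition \ref{local}}

From [P] we take the idea of applying the finite volume inequality and \eqref{entineq} to $f$ minus a local average of $f$. Put $g_{ab}=f-A_{ab}f$ and $\mathcal E=\nu|\nabla f|^q$, and define
\begin{align*}
u_{ab}&=\nu(\chi_{ab}|g_{ab}|^q), & e_{ab}&=\nu(\chi_{ab}|\nabla_{I_{ab}}f|^q),\\
v_{ab}&=\nu(t_at_b|g_{ab}|^q), & r_{ab}&=\nu\big(\one_{ab}\sigma_{ab}(t_a+t_b)|g_{ab}|^q\big).
\end{align*}
By \eqref{partition}, $\sum e_{ab}\le4\mathcal E$. The total defect produced by (D1) is measured by
$$\U=\sum_{a<b}\ell\,u_{ab},$$
and our aim is to show that $\U\le M\mathcal E$. The reason is that a long interval without cuts either carries a very small weight or contains many large spins. Indeed, if $S_{ab}\le R\ell/2$, then at least $\ell/2-1$ interior blocks are calm, so
\begin{equation}\label{dichotomy}
S_{ab}>R\ell/2\qquad\text{or}\qquad\sigma_{ab}\le\theta^{\ell/2-1}.
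\end{equation}

\begin{lemma}\label{change}
For $F\ge0$,
$$\nu(\one_{ab}A_{ab}F)\le Me^{C\ell}\,\nu F,\qquad\nu(\one_{ab}\sigma_{ab}A_{ab}F)\le M2^{-\ell}\,\nu F .$$
In particular $\U<\infty$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{pi} and \eqref{DLR}. By \eqref{dichotomy} and Lemma \ref{pi}, for large $R$,
$$\pi_{ab}\sigma_{ab}\le\theta^{\ell/2-1}+Me^{C\ell-\epsilon R\ell/2}\le M\theta^{\ell/2}.$$
As $A_{ab}F$ does not depend on $x_{I_{ab}}$, the second integral is at most $M\theta^{\ell/2}e^{C\ell}\nu F$, which suffices when $\theta$ is small. Taking $F=1$ we get $\nu\chi_{ab}\le M2^{-\ell}$. Finally, $g_{ab}$ is bounded by $2\Vert f\Vert_\infty$ and vanishes unless $f$ depends on a spin in $I_{ab}$. Thus $\U<\infty$.
\end{proof}

\begin{lemma}\label{onepiece}
Let $E_{ab}=\nu\big(\one_{ab}\Ent_{\pi_{ab}}(\chi_{ab}|g_{ab}|^q)\big)$. Then
$$E_{ab}+\nu(S_{ab}\chi_{ab}|g_{ab}|^q)\le C(e_{ab}+r_{ab}+\ell u_{ab})+Mu_{ab}.$$
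\end{lemma}

\begin{proof}
At the end sites of $I_{ab}$ we use $|\nabla\psi|\le\one_K$. At the other sites of $I_{ab}$ we have $|\nabla_i\chi_{ab}^{1/q}|\le\chi_{ab}^{1/q}/(\theta R)$, and $\theta R\ge1$. Hence
$$|\nabla_{I_{ab}}\chi_{ab}^{1/q}|^q\le\one_{ab}\sigma_{ab}(t_a+t_b)+3\ell\chi_{ab}.$$
Also $\nabla_{I_{ab}}g_{ab}=\nabla_{I_{ab}}f$. The bound for $E_{ab}$ follows by applying \eqref{piLS} to $h=\chi_{ab}^{1/q}g_{ab}$ and integrating. By \eqref{entineq} and Lemma \ref{pi},
$$\epsilon\,\nu(S_{ab}\chi_{ab}|g_{ab}|^q)\le E_{ab}+(C\ell+M)u_{ab}.\qedhere$$
\end{proof}

The next two lemmata bound the error terms by $\U$ itself. It is essential that the leading constant in the first one does not depend on $R$.

\begin{lemma}\label{rsum}
For every integer $L\ge0$, $\ \sum_{\ell>L}r_{ab}\le(4+M2^{-L})\,\U$.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat the term with $t_b$. By Remark \ref{calm}, $\sigma_{cb}\to0$ almost surely as $c\to-\infty$. Telescoping gives $\sigma_{ab}=(1-\theta)\sum_{c\le a}t_c\sigma_{cb}$, so
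\begin{equation}\label{extend}
\nu(\one_{ab}\sigma_{ab}t_b|g_{ab}|^q)\le\sum_{c\le a}\nu(\one_{ab}\chi_{cb}|g_{ab}|^q).
\end{equation}
The term $c=a$ is $u_{ab}$. Let $c<a$. Since $I_{cb}=I_{c,a+1}\cup I_{ab}$, we have $A_{cb}=A_{ab}A_{c,a+1}$, and so
$$g_{ab}=g_{cb}-A_{ab}\,g_{c,a+1}.$$
Let $\tilde x$ be obtained from $x$ by replacing the spins in $I_{ab}$ by any points of $B_1$. This leaves $t_c\sigma_{ca}$ unchanged. Moreover $t_{a+1}(\tilde x)=1$ if $b>a+1$, and $t_{a+1}(\tilde x)\ge t_b(x)$ if $b=a+1$. The factor of block $a$ always lies in $[\theta,1]$. Therefore
$$\chi_{cb}(x)\le\theta^{-1}\sigma_{ab}(x)\,\chi_{c,a+1}(\tilde x).$$
By Jensen's inequality and Lemma \ref{change},
\begin{align*}
\nu(\one_{ab}\chi_{cb}|g_{ab}|^q)&\le2u_{cb}+2\theta^{-1}\nu\big(\one_{ab}\sigma_{ab}A_{ab}(\chi_{c,a+1}|g_{c,a+1}|^q)\big)\\
&\le2u_{cb}+M2^{-\ell}u_{c,a+1}.
\end{align*}
Insert this in \eqref{extend} and sum over $a<b$ with $\ell>L$. Each pair $c<b$ occurs for at most $b-c$ values of $a$, so the first terms contribute at most $2\,\U$. The second terms contribute at most $M2^{-L}\U$.
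\end{proof}

\begin{lemma}\label{vsum}
For every integer $L\ge0$, $\ \sum_{\ell>L}\ell\,\theta^{\ell/2-1}v_{ab}\le M2^{-L}\,\U$.
\end{lemma}

\begin{proof}
Fix $x$ with $t_at_b>0$. Let $a=c_0<c_1<\dots<c_n=b$, where $c_1,\dots,c_{n-1}$ are all the interior blocks with $t_k\ge\frac12$. For $a<c<d$ we have $A_{ad}=A_{ac}A_{c-1,d}$. Hence
$$g_{ab}=g_{ac_1}+\sum_{j=1}^{n-1}A_{ac_j}\,g_{c_j-1,c_{j+1}} .$$
The blocks strictly between two consecutive $c_j$ contribute factors at least $\frac12$ to $\sigma$. So $t_at_b\le2^\ell\chi_{ac_1}$.

Let $(c,d)=(c_j,c_{j+1})$ with $j\ge1$. Then $\one_{ac}(x)=1$. If $\tilde x$ is obtained by replacing the spins in $I_{ac}$ by points of $B_1$, then $t_{c-1}(\tilde x)\ge t_a(x)$, and so $t_a(x)t_b(x)\le\theta^{-1}2^\ell\chi_{c-1,d}(\tilde x)$. It follows that, for every $x$,
$$t_at_b|g_{ab}|^q\le\frac{\ell\,2^\ell}{\theta}\Big(\sum_{a<d\le b}\chi_{ad}|g_{ad}|^q+\sum_{a<c<d\le b}\one_{ac}A_{ac}\big(\chi_{c-1,d}|g_{c-1,d}|^q\big)\Big).$$
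By Lemma \ref{change}, $v_{ab}\le Me^{C\ell}\sum_{a\le c<d\le b}u_{cd}$. A pair $c<d$ is contained in at most $\ell$ intervals $[a,b]$ of length $\ell$. The sum in the statement is therefore at most $M\U\sum_{\ell>L}\ell^2(e^C\theta^{1/2})^\ell$. Since $C$ does not depend on $\theta$, we may assume that $e^C\theta^{1/2}\le\frac14$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{local}.}}
We begin with the long intervals. By \eqref{dichotomy},
$$\ell u_{ab}\le\frac2R\,\nu(S_{ab}\chi_{ab}|g_{ab}|^q)+\ell\,\theta^{\ell/2-1}v_{ab}.$$
Let $L$ exceed the constant $M$ of Lemma \ref{onepiece}. Lemmata \ref{onepiece}, \ref{rsum} and \ref{vsum} give
$$\sum_{\ell>L}\ell u_{ab}\le\frac CR\big(4\mathcal E+5\,\U\big)+M2^{-L}\U .$$
Here $C$ does not depend on $R$. We fix $R$ so large that $5C/R\le\frac18$, and then $L$ so large that $M2^{-L}\le\frac18$. Thus
\begin{equation}\label{long}
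\sum_{\ell>L}\ell u_{ab}\le\mathcal E+\tfrac14\,\U .
\end{equation}

For $\ell\le L$ and $T\ge3L$ we write
$$u_{ab}\le\frac1T\,\nu(S_{ab}\chi_{ab}|g_{ab}|^q)+\nu\big(\one_{ab}\one\{S_{ab}\le T\}|g_{ab}|^q\big).$$
The set of $x_{I_{ab}}$ with $S_{ab}\le T$ and end spins in $K$ is bounded and convex, and it contains $B_1^{I_{ab}}$. By (A), the density of $\pi_{ab}$ on this set lies between two positive constants that depend only on $R,L,T$. The $L^q$ Poincar\'e inequality for the Lebesgue measure on this set bounds the last term by $M_{L,T}\,\nu|\nabla_{I_{ab}}f|^q$. For the first term we use Lemma \ref{onepiece}, and $\sum r_{ab}\le M\U$ from Lemma \ref{rsum}. A site belongs to at most $L^2$ intervals $I_{ab}$ with $\ell\le L$, so
$$\sum_{\ell\le L}\ell u_{ab}\le\frac{ML}{T}(\mathcal E+\U)+L^3M_{L,T}\,\mathcal E .$$
Choose $T\ge4ML$ and add \eqref{long}. Since $\U<\infty$, we obtain $\U\le M\mathcal E$. By Lemmata \ref{onepiece} and \ref{rsum},
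\begin{equation}\label{all}
\sum_{a<b}(E_{ab}+r_{ab}+\ell u_{ab})\le M\mathcal E .
\end{equation}

It remains to return to $\Ent_{ab}$. We drop the indices from $\pi,\chi,g$. When $\pi\chi>0$ we have $\mu^{1-\theta}_{ab}=\chi\pi/\pi\chi$. As $\pi\chi\le1$,
$$(\pi\chi)\Ent_{ab}|g|^q\le\Ent_\pi(\chi|g|^q)+\pi\big(|g|^q\chi\log(1/\chi)\big).$$
Moreover $\chi\log(1/\chi)\le\ell\log(1/\theta)\,\chi+\one_{ab}\sigma_{ab}(t_a+t_b)$. The function $f-g$ does not depend on $x_{I_{ab}}$, so \eqref{rothaus} and \eqref{DLR} yield
$$\nu(\chi_{ab}\Ent_{ab}|f|^q)\le M(E_{ab}+r_{ab}+\ell u_{ab}).$$
The proposition follows from \eqref{all}. \qed

\section{Proof of Theorems \ref{PL}, \ref{poly} and \ref{pert}}

In this section $H=H_I$, and we identify a probability density $\rho$ with its measure.

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{PL}.}}
After adding a constant we may assume that $W_i(z)\ge1+c|z|$. Then (D2) holds. By Theorem \ref{main}, we have to show that (D1) is equivalent to \eqref{PLineq}.

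Assume \eqref{PLineq}. We argue as for the $U$-bounds of [Ros] and [H-Z]. For $h$ as in (D1), put $\rho=|h|^qe^{-H}$ and $\mathcal I=\int|\nabla h|^qe^{-H}$. Let $G_i=(1+|\nabla_iH|^2)^{1/2}$ and $Y_i=G_i^{q-2}\nabla_iH$. Then
$$Y_i\cdot\nabla_iH\ge G_i^q-1,\qquad|Y_i|^p\le G_i^q,\qquad|\operatorname{div}_iY_i|\le C\Vert\nabla_i^2H\Vert .$$
Integration by parts gives
$$\rho(Y_i\cdot\nabla_iH)=\rho(\operatorname{div}_iY_i)+q\int|h|^{q-1}\,Y_i\cdot\nabla_i|h|\,e^{-H}.$$
We apply Young's inequality, sum over $i$ and use \eqref{tame}. This gives
$$\rho|\nabla H|^q\le C\mathcal I+C\delta\,\rho H+C_\delta|I| .$$
For small $\delta$, this and \eqref{PLineq} imply
\begin{equation}\label{Ubound}
\rho H+\rho|\nabla H|^q\le C\mathcal I+C|I|+M .
\end{equation}
A compactly supported Lipschitz density $\varrho$ on $\R$ satisfies $\int\varrho\log\varrho\le\sup\varrho\le\int|\varrho'|$. The Shannon entropy of $\rho$ is at least the sum of the conditional entropies of each real coordinate given all the others. Hence
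$$\int\rho\log\rho\le C\sum_{i\in I}\int|\nabla_i\rho|\le C\big(\mathcal I+\rho|\nabla H|^q+|I|\big).$$
The left side of (D1) equals $\rho H+\int\rho\log\rho$, so (D1) follows from \eqref{Ubound}.

Conversely, assume (D1). We first check that the $\log W_i$ are uniformly Lipschitz. The restriction $w>0$ of $W_i$ to a line satisfies $w''\le A^2w$ for some constant $A$. So $y=w'+Aw$ satisfies $y'\le Ay$. If $y(0)<0$, then $w'\le y\le y(0)$ on $[0,\infty)$, which contradicts $w>0$. Reversing the line, we conclude that $|w'|\le Aw$.

Now fix $x$ with end spins in $B_R$, and $\delta\in(0,1)$. Let $w_j=W_j(x_j,x_{j+1})$ for the bonds of $I$. Let $s_i$ be the minimum of $(1+\delta w_j)^{-1/2}$ over the bonds of $I$ that contain $i$. Take a smooth $b\ge0$ supported in $B_1$ with $\int b^q=1$, and set
$$\rho(z)=\prod_{i\in I}s_i^{-m}\,b\Big(\frac{z_i-x_i}{s_i}\Big)^q,\qquad h=(\rho e^H)^{1/q}.$$
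When $|z_i-x_i|\le s_i$ for all $i$, each $W_j$ is comparable to $w_j$. So $\rho H+\int\rho\log\rho\ge H(x)/C-C|I|$. By \eqref{tame}, on the same set $\nabla W_j$ differs from its value at $x$ by at most
$$(C\delta w_j+C_\delta)(1+\delta w_j)^{-1/2}\le C(\delta w_j)^{1/2}+C_\delta .$$
Since $q\le2$,
$$\int|\nabla h|^qe^{-H}\le C\sum_is_i^{-q}+C\rho|\nabla H|^q\le C|\nabla H(x)|^q+C\delta H(x)+C_\delta|I| .$$
For small $\delta$, (D1) with radius $R+1$ gives \eqref{PLineq}.

The last assertion holds because \eqref{tame} and \eqref{PLineq} are preserved, with other constants, when all the $W_i$ are multiplied by $\beta>0$. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{poly}.}}
Conditions (A) and \eqref{tame} hold. Both $\phi$ and $V$ are bounded below, and they satisfy $y\cdot\nabla\phi(y)\ge\phi(y)-C$ and $y\cdot\nabla V(y)\ge V(y)-C$. Therefore, for every $\delta>0$,
$$H\le\sum_ix_i\cdot\nabla_iH+C|I|\le\delta\sum_i|x_i|^p+C_\delta|\nabla H|^q+C|I| .$$
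If $\deg\phi\ge p$, then $\sum_i|x_i|^p\le CH+C|I|$, and \eqref{PLineq} follows.

Conversely, apply \eqref{PLineq} to the configuration whose end spins are $0$ and whose other spins all equal $y$. Divide by $|I|$ and let $|I|\to\infty$. We get $\phi(y)\le C|\nabla\phi(y)|^q+C$ for all $y$. Thus $\deg\phi\le q(\deg\phi-1)$, which means $\deg\phi\ge p$. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{pert}.}}
The new interaction satisfies (A). Let $H+U$ be its Hamiltonian on $I$, and put $Q=\sum_{i\in I}|x_i|^p$. For every $\delta>0$ we have $|U|+|\nabla U|^q\le\delta Q+C_\delta|I|$. By \eqref{pmoment} and \eqref{transfer}, the original measures satisfy $\lambda_I^Re^{\epsilon Q}\le Me^{C|I|}$. This gives (D2) for the new interaction.

Let $h$ be a test function for the new (D1). Put
$$g=he^{-U/q},\qquad\rho=|g|^qe^{-H},\qquad\mathcal I=\int|\nabla h|^qe^{-H-U}.$$
The entropic inequality and the original (D1) give
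$$\epsilon\,\rho Q-C|I|-M\le\rho\log|g|^q\le C\mathcal I+C\delta\,\rho Q+C_\delta|I|+M .$$
For small $\delta$, both $\rho Q$ and $\rho\log|g|^q$ are therefore at most $C\mathcal I+C|I|+M$. The same then holds for $\rho\log|h|^q=\rho\log|g|^q+\rho U$. This is the new (D1), and Theorem \ref{main} applies. \qed

\section{Conclusion}

On the one dimensional Lattice, under (A), LSq is decided by estimates that need only be correct up to a bounded error per site. For the potentials $\phi=|x|^t$, $V=|x|^r$ with $t,r\ge2$ and bounded $J_i\ge0$, the only one of the restrictions in [P] that remains is $t\ge q/(q-1)$, and it is necessary. In particular the interaction may grow faster than the phase.

Theorem \ref{main} also applies beyond the class \eqref{tame}. Let $q=2$, let $\phi$ be uniformly convex, let $V$ be convex with arbitrary growth, and let the $J_i\ge0$ be bounded. Then (D2) is immediate and (D1) follows from [B-E]. By Theorem \ref{pert}, one may add to $\phi$ and to $V$ any locally Lipschitz functions whose gradient is $o(|x|)$ at infinity, however deep the wells they create.

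We do not claim that the finite volume measures satisfy LSq uniformly in unbounded boundary conditions, and we have not tracked the dependence of $\mathfrak C$ on the temperature. The proof uses in an essential way that one bounded block separates the Lattice. On $\Z^d$, $d\ge2$, phase transitions occur already for polynomial Hamiltonians, so a criterion that gives uniqueness must include some mixing condition. It would be interesting to find one that, together with the analogues of (D1) and (D2), characterises LSq.

\end{document}
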